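# Sharp Limits of Distance-Based Subgroup Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Deng and Mei bound the error of a graph neural network (GNN) on a subgroup of nodes in terms of the number of classes and the subgroup's aggregated-feature distance to the training set. Their upper bound leaves open whether distant subgroups must suffer, and how precisely any such distance can predict their error. We answer both questions in their model of Lipschitz label probabilities. On every graph, we construct one distribution over label models that forces an explicit excess error on every learner at every node. With $D$ feature dimensions and $N_0$ training nodes, this bound determines the minimax excess risk of each subgroup up to a factor of order

$$\sqrt{\min\{D,\ln N_0\}\cdot\min\{D,\ln N_0/\ln\ln N_0\}}.$$

An example shows that no assignment of scores to nodes does better in the worst case. The same factor is the worst-case cost of passing from two classes to many. Our main tool is a padded decomposition of $n$-point Euclidean sets with parameter $O(\log n/\sqrt{\log\log n})$, which improves the classical $O(\log n)$ and is optimal.

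## 1 Introduction

GNNs trained for node classification are often much more accurate on some nodes than on others. Ma, Deng and Mei [1] study this disparity with fixed features and an arbitrary training set. When the $K$ class probabilities are $c$-Lipschitz in the aggregated features, their bound for a subgroup $V_m$ has leading term $cK\epsilon_m$. Here $\epsilon_m$ is the distance from $V_m$ to the training set. Their experiments accordingly rank test nodes by distance.

As they note, comparing upper bounds does not prove that a disparity exists. A converse should hold on the given graph and training set. It should also track the feature dimension, since constants exponential in $D$ say little when there are thousands of features.

Our first contribution is such a converse. The minimax excess risk of a single node $j$ has the order of an *effective distance* $\rho_j$, which corrects the distance of [1] for label noise. For a subgroup, the difficulty is that one Lipschitz label model must be hard at many nodes at once. We achieve this at a loss of $\Lambda(D,\ell)$, where $\ell=\ln(16/\rho_j)$:

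| Dimension | $D\le \ell/\ln\ell$ | $\ell/\ln\ell\le D\le\ell$ | $D\ge\ell$ |
|---|---|---|---|
| $\Lambda(D,\ell)$ | $D$ | $\sqrt{D\ell/\ln\ell}$ | $\ell/\sqrt{\ln\ell}$ |

Our second contribution is an example showing that this loss is necessary in all three regimes.

In summary:

1. We determine the optimal padding parameter of finite Euclidean sets, jointly in their size and dimension (Theorem 1 and Corollary 2).
2. We prove a lower bound for every graph, training set, learner and subgroup (Theorem 2).
3. Under the near-set assumption of [1], we determine how minimax risk depends on distance, up to absolute constants (Corollary 1).
4. We find the best possible precision of node-level scores and the largest possible effect of the number of classes (Theorem 3 and Corollary 2).

## 2 Related Work

### 2.1 Subgroup Generalization of GNNs

Mao et al. [2] extend the analysis of [1] to differences in homophily, and Su and Wu [3] relate subgroup performance to metric distortion. Park et al. [4] give transductive bounds based on optimal transport. These works bound the error of particular predictors from above. Our lower bound applies to all predictors.

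### 2.2 Minimax Theory under Covariate Shift

The lower bounds in [5, 6, 7] hold for the worst training and test distributions in a class. Schmidt-Hieber and Zamolodtchikov [8] obtain design-specific rates on an interval, in a weighted supremum norm. Our effective distance is a fixed-design analogue of their spread function. Choosing the number of neighbors separately at each point is also well known [9], and we claim no novelty for the single-node estimates in Theorem 2(a). Our subject is the exact cost of passing from single nodes to subgroups as the dimension grows.

### 2.3 Padded Decompositions

Every $n$-point metric has padding parameter $O(\log n)$ [10], and there are versions governed by local growth [11]. For all of $\mathbb R^D$ the optimal order is $D$ [12, 13]. Finite Euclidean sets admit an $O(\sqrt{\log n})$ bound for the weaker notion of a separating decomposition [14]; see [15] for recent work on both notions. We know of no earlier $o(\log n)$ padding bound for arbitrary Euclidean sets.

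Our proof borrows first-hit clustering from [14, 16], exponential Gaussian weights from [17], and averaging over $\log\log n$ scales from [18]. The new step is an $\ell_q$ smoothing of the Gaussian weights that allows these ideas to be combined.

## 3 Preliminaries

### 3.1 The Problem Formulation and Notations

**Node classification.** An *instance* consists of a graph $G$, aggregated features $Z=g(X,G)$ with rows $Z_i\in\mathbb R^D$, a training set $V_0$ of size $N_0\ge1$, and a constant $c>0$. Labels are independent, with $\Pr(y_i=k)=\eta_k(Z_i)$ for $k=1,\dots,K$. As in Assumption 1 of [1], each $\eta_k:\mathbb R^D\to[0,1]$ is $c$-Lipschitz in the Euclidean norm $|\cdot|$. We call $\eta$ a *label model*.

A *learner* is any randomized map from the instance and the training labels to predictions $\hat y_j$. This includes every way of training a GNN.

**Excess risk on subgroups.** Define

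$$\Delta_j(k)=\max_{k'}\eta_{k'}(Z_j)-\eta_k(Z_j),\qquad \mathcal E_j(\eta)=\mathbb E\,\Delta_j(\hat y_j).$$

At a test node, $\mathcal E_j$ is the expected classification error minus the Bayes error. The minimax excess risk of a nonempty set of nodes $V_m$ is

$$R_K(V_m)=\inf_{\text{learner}}\ \sup_\eta\ \operatorname*{avg}_{j\in V_m}\mathcal E_j(\eta).$$

**Distances.** Let $d_j(n)$ be the distance from $Z_j$ to its $n$-th nearest training feature, counted with multiplicity. Put $d_j=d_j(1)$ and $\epsilon_m=\max_{j\in V_m}d_j$. The *near-set assumption* (Assumption 2 of [1]) says that the sets $\{j\in V_m:|Z_i-Z_j|\le\epsilon_m\}$, for $i\in V_0$, are disjoint and of equal size. We impose it only where stated.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. For $\ell\ge e$, set

$$\Lambda(D,\ell)=\sqrt{\min\{D,\ell\}\cdot\min\{D,\ell/\ln\ell\}}.$$

This is at least $1$, is nondecreasing in $\ell$, and satisfies $\Lambda(D,A\ell)\le A\Lambda(D,\ell)$ for $A\ge1$.

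### 3.2 Padded Partitions

Let $B(x,r)$ denote a closed ball, and let $0<\tau\le r$. A random partition of a finite set $T\subset\mathbb R^D$ is *$(r,\tau)$-padded* if:

- every part has diameter at most $r$;
- for each $x\in T$, the set $T\cap B(x,\tau)$ lies in one part with probability at least $1/2$.

The ratio $r/\tau$ is the padding parameter. We will hide an independent sign in each part. The diameter limits how many training labels reveal that sign, and the padding determines how much it affects accuracy.

## 4 The Lower Bound and Its Implications for Fairness

We first state the geometric theorem, then derive the subgroup bound and discuss its consequences. Proofs are in Appendix A.

### 4.1 A General Partition Theorem

**Theorem 1 (Padded Partitions of Euclidean Sets).** *There is an absolute constant $C_0\ge1$ with the following property. Let $T\subset\mathbb R^D$ be finite, $r>0$ and $\ell\ge e$. If $|T\cap B(x,r)|\le e^\ell$ for all $x\in T$, then $T$ has an $(r,\tau)$-padded partition with*

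$$\tau=\frac{r}{C_0\Lambda(D,\ell)}.$$

In particular, every $n$-point Euclidean set has padding parameter $O(\log n/\sqrt{\log\log n})$. The hypothesis is local, which will make the loss at a node independent of the size of the graph.

### 4.2 Subgroup Lower Bound on Every Graph

**Definition 1 (Effective Distance).** For a node $j$, let

$$\rho_j=\min\Big\{1,\ \min_{1\le n\le N_0}\big(c\,d_j(n)+n^{-1/2}\big)\Big\},\qquad \Lambda_j=\Lambda\big(D,\ln(16/\rho_j)\big).$$

**Theorem 2 (Simultaneous Lower Bound).** *Fix any instance and any $K\ge2$.*

*(a) A nearest-neighbor vote achieves $\mathcal E_j(\eta)\le2\rho_j$ for all $j$ and $\eta$. Conversely, $R_K(\{j\})\ge\rho_j/80$.*

*(b) There is a finitely supported distribution $\pi$ over label models such that, for every learner and every node $j$,*

$$\mathbb E_{\eta\sim\pi}\,\mathcal E_j(\eta)\ \gtrsim\ \min\{1,cd_j\}+\frac{\rho_j}{\Lambda_j}.$$

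*If $K\ge3$, every model in its support has Bayes accuracy exactly $2/5$ at every node.*

Consequently, every subgroup satisfies

$$\operatorname*{avg}_{j\in V_m}\frac{\rho_j}{\Lambda_j}\ \lesssim\ R_K(V_m)\ \le\ 2\operatorname*{avg}_{j\in V_m}\rho_j.\tag{1}$$

Under the near-set assumption, the contribution of distance can be isolated without any logarithmic loss.

**Corollary 1 (The Optimal Distance Term).** *Suppose $V_m$ satisfies the near-set assumption, and put $\bar\epsilon_m=\operatorname{avg}_{j\in V_m}\min\{1,cd_j\}$. Then*

$$R_K(V_m)\asymp R_K(V_0)+\bar\epsilon_m.$$

For minimax risk, the correct counterpart of $cK\epsilon_m$ is therefore the average distance, without the factor $K$. No term of smaller order is possible on any such instance.

### 4.3 Implications for Fairness

**Unavoidable accuracy disparity.** For $K\ge3$, the Bayes classifier under $\pi$ is equally accurate on all subgroups. Suppose a learner meets the guarantee of Theorem 2(a) on $V_1$. Its expected accuracy on $V_1$ then exceeds that on $V_2$ by at least

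$$c_1\operatorname*{avg}_{j\in V_2}\frac{\rho_j}{\Lambda_j}-2\operatorname*{avg}_{j\in V_1}\rho_j,$$

where $c_1>0$ is absolute. When this is positive, no architecture attains parity without giving up accuracy on $V_1$.

**Training data selection.** Without the near-set assumption, $\epsilon_m$ can misrank subgroups by an unbounded factor. Take one isolated training node and, far from it, $n$ training nodes with a common feature. A test node coinciding with the isolated node has distance zero and minimax excess risk at least $1/80$. A test node at distance $1/(c\sqrt n)$ from the cluster has minimax excess risk at most $4/\sqrt n$.

## 5 A Matching Example

We now show that both sides of (1) can be attained on the same graph.

**Setup.** Training features are spread over a high-dimensional cube. Each coordinate is either at an endpoint or, with a tuned probability, uniform along its edge. The endpoint coordinates make the set wide while using few distinct locations. The remaining coordinates connect it well enough that every Lipschitz function is close to one small linear space. Each training node has a test twin with the same features.

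**Theorem 3 (Hard Nodes That Form an Easy Subgroup).** *Let $D\ge1$, $0<\rho\le1$ and $\ell=\ln(16/\rho)$. There is an instance with mean aggregation and $N_0\le2\rho^{-3}$, and a test subgroup $V_1$ satisfying the near-set assumption with $\epsilon_1=0$, such that:*

*(a) $\rho_j\asymp\rho$ for every $j\in V_1$;*

*(b) $R_K(V_1)\lesssim\sqrt K\,\rho/\Lambda(D,\ell)$ for every $K\ge2$;*

*(c) $R_K(V_1)\asymp\rho$ whenever $K\ge4e^{\min\{D,\ell\}/400}$.*

**Results.** Say that scores $s_j$ on the test nodes have *distortion $A$* if every test subgroup satisfies

$$R_2(V_m)\le\operatorname*{avg}_{j\in V_m}s_j\le A\,R_2(V_m).$$

The scores may depend on the entire instance. They can therefore use feature distance, geodesic distance, centrality, or any combination of these.

**Corollary 2 (Sharp Limits).** *Let $D\ge1$ and $N\ge16$. Each of the following is $\asymp\Lambda(D,\ln N)$:*

*(i) the best achievable distortion, in the worst case over instances in $\mathbb R^D$ with $N_0\le N$;*

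*(ii) the supremum of $R_K(V_m)/R_2(V_m)$ over these instances, their subgroups and all $K$;*

*(iii) the best achievable padding parameter, in the worst case over scales and subsets of $\mathbb R^D$ with at most $N$ points.*

The scores $2\rho_j$ attain (i). Part (ii) locates the effect of the number of classes. It changes the risk of a single node by at most a constant factor, but can change the risk of a subgroup by $\Lambda$.

## 6 Conclusion

In the model of [1], distance to the training set forces excess error on every graph and for every learner. After a correction for label noise, it predicts minimax subgroup risk as precisely as any node-level score can in the worst case. The remaining uncertainty has the order of the optimal Euclidean padding parameter, which is $\log N_0/\sqrt{\log\log N_0}$ in high dimension.

## Appendix A: Proofs

Throughout, we rescale features so that $c=1$.

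### A.1 Proof of Theorem 1

We begin with a form of first-hit clustering.

**Lemma 1 (Coloring from Weights).** *Let $W:T\to[0,\infty)$ be random, with $0<\mathbb EW(x)<\infty$ for all $x$. There is a random coloring $H$ of $T$ such that, for all $x\in T$ and nonempty $A,B\subseteq T$,*

$$\Pr(H\text{ is constant on }B)\ge\frac{\mathbb E\min_BW}{\mathbb E\max_BW},\qquad \Pr(H(x)\in H(A))\le\frac{\mathbb E\min\{W(x),\max_AW\}}{\mathbb EW(x)}.$$

*Proof.* Give each nonempty $U\subseteq T$ the mass $\mathbb E\int_0^\infty\mathbf 1[\{W>\theta\}=U]\,d\theta$. Draw independent sets with probabilities proportional to these masses. Let $H(x)$ be the index of the first set containing $x$.

The first ratio is the probability that the first set meeting $B$ contains $B$. The second is the probability that the first set containing $x$ meets $A$. ∎

**Proof of Theorem 1.** Increasing $\ell$ to a large absolute constant changes $\Lambda$ by at most a constant factor, so assume $\ell$ is large. Put $s=\ell/\ln\ell$ and $B_x=T\cap B(x,\tau)$.

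**Low dimension.** Take $W(x)=\mathbf 1[|x-\xi|\le r/4]$, with $\xi$ uniform in a ball containing the $r$-neighborhood of $T$. The color classes in Lemma 1 have diameter at most $r/2$. For $\tau\le r/8$, comparing volumes gives

$$\Pr(H\text{ is constant on }B_x)\ge\Big(\frac{r/4-\tau}{r/4+\tau}\Big)^D\ge(1-8\tau/r)^D.\tag{2}$$

Taking $\tau=r/(32D)$ proves the theorem when $D\le s$.

Now let $D>s$ and $M=\min\{D,\ell\}$. Rescale so that $r^2=400M$, and put $\tau=1/(240\sqrt s)$. Then $r/\tau=4800\Lambda(D,\ell)$.

**Step 1: Localization.** Let $\delta(x,y)$ be the length of a shortest path in $T$ whose steps have length at most $r$. Pairs with no such path are omitted from the sums below. We have $\delta(x,y)\ge|x-y|$, with equality if $|x-y|\le r$. Define

$$S_x(\lambda)=\sum_{y\in T}e^{-\lambda\delta(x,y)^2}.$$

In a shortest path with the fewest steps, any two consecutive steps have total length greater than $r$. A point with $\delta(x,y)\le(n+1)r$ is thus reached within $2n+1$ steps, and there are at most $e^{(2n+1)\ell}$ such points. Hence, whenever $\lambda r^2\ge4\ell$,

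$$1\le S_x(\lambda)\le e^\ell+\sum_{n\ge1}e^{(2n+1-4n^2)\ell}\le2e^\ell.\tag{3}$$

Let $\mathcal Q$ be the set of powers of two in $[\ell^{1/4},\ell^{1/2}]$. Since $\ell$ is large, $|\mathcal Q|\ge\frac14\ln\ell$, and (3) applies to all $\lambda\ge q^2/2$ with $q\in\mathcal Q$.

**Step 2: Smoothed weights.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^D$. For $q\in\mathcal Q$ and $t\ge1$, put

$$F(y)=e^{\langle\xi,y\rangle-|y|^2/2},\qquad W_{q,t}(x)=\Big(\sum_{y\in T}e^{-tq^2\delta(x,y)^2}F(y)^q\Big)^{1/q}.$$

We claim that

$$S_x(tq^2)^{1/q}\le\mathbb EW_{q,t}(x)\le S_x\big((t-\tfrac12)q^2\big)^{1/q}.\tag{4}$$

The left inequality follows from convexity of the $\ell_q$ norm and $\mathbb EF(y)=1$.

For the right inequality, factor out $F(x)$ and pass to the measure with density $F(x)$. Under this measure $\xi'=\xi-x$ is standard Gaussian, and

$$F(y)/F(x)=e^{\langle\xi',y-x\rangle-|y-x|^2/2}.$$

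The $q$-th moment of this ratio is $e^{(q^2-q)|y-x|^2/2}\le e^{q^2\delta(x,y)^2/2}$. Concavity of $v\mapsto v^{1/q}$ gives (4).

Choose $q$ uniformly from $\mathcal Q$. Given $q$, let $H$ be the coloring from Lemma 1 for $W=W_{q,3}$.

**Step 3: Small balls receive one color.** Fix $x$ and $q$, and put $\varepsilon=q\tau/\sqrt s\le1/3$. For $x'\in B_x$,

$$|\delta(x',y)^2-\delta(x,y)^2|\le2\tau\delta(x,y)+\tau^2\le\varepsilon\delta(x,y)^2+2\tau^2/\varepsilon.$$

Therefore

$$e^{-6q\tau^2/\varepsilon}\,W_{q,3+3\varepsilon}(x)\le W(x')\le e^{6q\tau^2/\varepsilon}\,W_{q,3-3\varepsilon}(x).$$

The function $\psi(t)=\ln\mathbb EW_{q,t}(x)$ is convex, because sums, positive powers and expectations preserve log-convexity. Comparing its slopes and using (4),

$$\psi(3-3\varepsilon)-\psi(3+3\varepsilon)\le6\varepsilon\big(\psi(1)-\psi(2)\big)\le\frac{6\varepsilon}{q}\Gamma_q,\qquad \Gamma_q:=\ln\frac{S_x(q^2/2)}{S_x(2q^2)}.$$

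Substituting the values of $\varepsilon$ and $\tau$ yields

$$\ln\frac{\mathbb E\max_{B_x}W}{\mathbb E\min_{B_x}W}\le\frac1{20}+\frac{\Gamma_q}{40s}.$$

The sum $\sum_{q\in\mathcal Q}\Gamma_q$ telescopes, and is at most $2\ell$ by (3). The average of $\Gamma_q$ is therefore at most $8s$. Lemma 1 and $e^{-v}\ge1-v$ give

$$\Pr(H\text{ is constant on }B_x)\ge3/4.\tag{5}$$

**Step 4: Distant points receive different colors.** Let $A_x=\{x'\in T:r/2<|x-x'|\le r\}$. We show that, for each $q$,

$$\Pr(H(x)\in H(A_x))\le1/4.\tag{6}$$

We may assume $A_x$ is nonempty. Since $\mathbb EW(x)\ge1$, it suffices to bound $\mathbb E\min\{W(x),\max_{A_x}W\}$ by $1/4$. By (3) and $2\ell/q\le s\le M$, every $z\in T$ satisfies

$$W(z)\le S_z(q^2)^{1/q}\max_ye^{-2q\delta(z,y)^2}F(y)\le e^M\max_ye^{-2q\delta(z,y)^2}F(y).\tag{7}$$

*Case $M=\ell$.* We have $\mathbb E\sqrt{F(y)F(y')}=e^{-|y-y'|^2/8}$. For $x'\in A_x$, the triangle and Cauchy–Schwarz inequalities give

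$$\delta(x,y)^2+\delta(x',y')^2+|y-y'|^2/8\ge|x-x'|^2/10\ge10\ell.$$

Here (3) applies with $\lambda=1$. Using (7) and $q\ge2$,

$$\mathbb E\sqrt{W(x)W(x')}\le e^\ell\sum_{y,y'}e^{-2\delta(x,y)^2-2\delta(x',y')^2-|y-y'|^2/8}\le e^{-9\ell}S_x(1)S_{x'}(1)\le4e^{-7\ell}.$$

The minimum of two numbers is at most their geometric mean. Summing over the at most $e^\ell$ points of $A_x$ proves (6).

*Case $M=D$.* Write $F(y)=e^{|\xi|^2/2-|\xi-y|^2/2}$. Since $|z-y|^2+|\xi-y|^2\ge|\xi-z|^2/2$, (7) gives

$$W(z)\le\exp\big(D+|\xi|^2/2-|\xi-z|^2/4\big).$$

For $x'\in A_x$, the larger of $|\xi-x|$ and $|\xi-x'|$ is at least $r/4$, so its square is at least $|\xi-x|^2/2+r^2/32$. Hence

$$\min\{W(x),\max_{A_x}W\}\le\exp\big(D+|\xi|^2/2-|\xi-x|^2/8-r^2/128\big).$$

The expectation of the right side is $2^De^{D-r^2/128}=(2e^{-17/8})^D\le1/4$. This proves (6).

**Step 5: The partition.** Link points that have the same color and are at distance at most $\tau$. Take connected components, and break every component of diameter greater than $r$ into singletons.

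By (5) and (6), with probability at least $1/2$, the color of $x$ fills $B_x$ and is absent from $A_x$. A link cannot jump across this annulus, since $\tau\le r/2$. The component of $x$ then contains $B_x$ and lies in $B(x,r/2)$, so it is not broken. ∎

### A.2 Proof of Theorem 2

The next two lemmas are standard arguments of Le Cam and Assouad type.

**Lemma 2 (Two Models).** *Suppose the laws of the training labels under $\eta$ and $\eta'$ have KL divergence at most $1/2$. If $\Delta_j(k)+\Delta'_j(k)\ge v$ for every class $k$, then every learner has $\frac12(\mathcal E_j(\eta)+\mathcal E_j(\eta'))\ge v/4$.*

*Proof.* By Pinsker's inequality and data processing, the two laws of $\hat y_j$ share mass at least $1/2$. This mass contributes at least $v/2$ to the sum of the two risks. ∎

We will use the following estimate. Exchanging two class probabilities $p,p'\ge\theta$ at one training node contributes to the KL divergence

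$$(p-p')\ln(p/p')\le(p-p')^2/\theta.\tag{8}$$

Call a finite family of $\frac12$-Lipschitz functions $f_\alpha:\mathbb R^D\to[0,\frac1{10}]$ *hidden* if their supports $\{f_\alpha>0\}$ are disjoint and $\sum_{i\in V_0}f_\alpha(Z_i)^2\le\frac1{10}$ for each $\alpha$.

**Lemma 3 (Hidden Signs).** *For every hidden family there is a finitely supported distribution over label models such that, for all learners and nodes,*

$$\mathbb E_\eta\mathcal E_j(\eta)\ge\tfrac14\sum_\alpha f_\alpha(Z_j).$$

*For $K\ge3$, these models satisfy $\max_k\eta_k\equiv2/5$.*

*Proof.* Let $f=\sum_\alpha\sigma_\alpha f_\alpha$, with independent uniform signs. At any two points, at most two summands are nonzero, so $f$ is $1$-Lipschitz. Writing $f_\pm$ for its positive and negative parts, use the models

$$\eta=\Big(\frac{1+f}2,\frac{1-f}2\Big)\quad(K=2),\qquad \eta=\Big(\frac25-f_-,\ \frac25-f_+,\ \frac15+|f|,\ 0,\dots,0\Big)\quad(K\ge3).$$

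Suppose $f_\alpha(Z_j)>0$. Pair the sign vectors that differ only in $\sigma_\alpha$. This flip exchanges $\eta_1$ and $\eta_2$ on the support of $f_\alpha$, so (8) with $\theta=1/5$ bounds the divergence by $1/2$. For every class $k$, the two values of $\Delta_j(k)$ sum to at least $f_\alpha(Z_j)$. Apply Lemma 2 to each pair. ∎

**From partitions to functions.** Consider a partition of $T$ into parts of diameter at most $r$, and let $\tau\le r$. For each part $P$, define

$$P^\circ=\{x\in P:T\cap B(x,\tau)\subseteq P\},\qquad f_P(z)=\tfrac12\big(\tau/2-\operatorname{dist}(z,P^\circ)\big)_+,\tag{9}$$

with $f_P=0$ if $P^\circ$ is empty. Then $f_P\le\tau/4$, with equality on $P^\circ$. The support of $f_P$ lies within distance $2r$ of any point of $P$. Different sets $P^\circ$ are more than $\tau$ apart, so the supports are disjoint.

**Proof of Theorem 2.** Extend Definition 1 to a function $\rho(z)$ on $\mathbb R^D$. It is $1$-Lipschitz. If $B(z,\rho(z)/2)$ contains $n\ge1$ training nodes, then $\rho(z)\le\rho(z)/2+n^{-1/2}$. Hence

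$$\#\{i\in V_0:|Z_i-z|\le\rho(z)/2\}\le4/\rho(z)^2.\tag{10}$$

*Part (a).* Let $\hat\eta$ be the vector of label frequencies among the $n$ training nodes nearest to $j$. Each coordinate has bias at most $d_j(n)$, and $\mathbb E|\hat\eta-\mathbb E\hat\eta|^2\le1/n$. Predicting the most frequent label gives

$$\mathcal E_j\le2\,\mathbb E\|\hat\eta-\eta(Z_j)\|_\infty\le2\big(d_j(n)+n^{-1/2}\big).$$

Optimize over $n$ and use $\mathcal E_j\le1$. For the converse, the single function $\frac1{10}(\rho_j/2-|z-Z_j|)_+$ is hidden by (10), and Lemma 3 applies.

*Part (b).* For integers $t\ge0$, let $T_t$ be the set of training features $z$ with $2^{-t-1}<\rho(z)\le2^{-t}$. Put

$$r_t=2^{-t-3},\qquad \ell_t=\ln(4^{t+2}),\qquad \tau_t=\frac{r_t}{C_0\Lambda(D,\ell_t)}.$$

By (10), a ball of radius $2r_t$ centered in $T_t$ contains at most $4^{t+2}$ training nodes. Theorem 1 therefore gives an $(r_t,\tau_t)$-padded partition of $T_t$. The resulting functions (9) satisfy

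$$\sum_{i\in V_0}f_P(Z_i)^2\le4^{t+2}(r_t/4)^2=1/64.$$

If $t'\ge t+2$, the Lipschitz property of $\rho$ puts $T_t$ and $T_{t'}$ more than $2r_t$ apart. Thus the functions from all even $t$ form a hidden family, as do those from all odd $t$. A third hidden family consists of the single function $\frac1{10}\min\{1,\min_{i\in V_0}|z-Z_i|\}$.

To define $\pi$, draw the partitions, choose one of the three families uniformly, and apply Lemma 3.

Fix a node $j$, and let its nearest training feature $z$ lie in $T_t$. With probability at least $1/2$, the point $z$ belongs to some $P^\circ$. Therefore

$$4\,\mathbb E_\pi\mathcal E_j\ge\tfrac1{30}\min\{1,d_j\}+\tfrac1{12}(\tau_t/2-d_j)_+\ge\tfrac1{30}\max\big\{\min\{1,d_j\},\ \tau_t/2\big\}.$$

If $d_j\ge\rho_j/2$, this proves the claim. Otherwise $2^{-t}\ge\rho(z)\ge\rho_j/2$. Then $r_t\ge\rho_j/16$ and $\ell_t\le2\ln(16/\rho_j)$, so $\tau_t\gtrsim\rho_j/\Lambda_j$. ∎

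### A.3 Proof of Corollary 1

If $j$ lies in the near set of $i$, disjointness makes $i$ its nearest training node. Hence $|\Delta_i(k)-\Delta_j(k)|\le2\min\{1,d_j\}$ for every $k$.

A learner for $V_0$ gives one for $V_m$ by copying each prediction to the corresponding near set. Conversely, predict at $i$ by copying from a uniformly random member of its near set. Since the near sets have equal size,

$$|R_K(V_m)-R_K(V_0)|\le2\bar\epsilon_m.$$

Theorem 2(b) gives $R_K(V_m)\gtrsim\bar\epsilon_m$, and the claim follows. ∎

### A.4 Proof of Theorem 3

For $0<p\le1$, let $\nu$ be the law of a variable that is uniform on $[0,1]$ with probability $p$ and uniform on $\{0,1\}$ otherwise. Let $U\sim\nu^{\otimes b}$.

**Lemma 4 (A Wide Distribution with Few Lipschitz Directions).**

*(i) For every $w\in\mathbb R^b$, $\Pr(|U-w|\le\sqrt b/16)\le e^{-b/8}$.*

*(ii) There is a subspace $\mathcal F\subset L_2(\nu^{\otimes b})$ of dimension at most $e^{b/15}$ such that every $1$-Lipschitz function on $\mathbb R^b$ has squared distance at most $200/(pb)$ from $\mathcal F$.*

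*Proof.* (i) Every interval of length $1/4$ has $\nu$-mass at most $1/2$. The event in question requires that at most $b/4$ coordinates satisfy $|U_i-w_i|>1/8$. Hoeffding's inequality bounds its probability by $e^{-b/8}$.

(ii) Let $E_t$ be conditional expectation under $\nu$ given the partition of $[0,1]$ into $2^t$ equal intervals. Put $\Pi_0=E_0$ and $\Pi_t=E_t-E_{t-1}$. These orthogonal projections sum to the identity, and $\Pi_t$ has rank at most $2^t$.

For smooth $\phi$, the squared oscillation on an interval $I$ is at most $|I|\int_I(\phi')^2$. Thus $\|\phi-E_t\phi\|^2\le2^{-t}\int_0^1(\phi')^2$, and

$$\sum_tt\|\Pi_t\phi\|^2=\sum_{t\ge0}\|\phi-E_t\phi\|^2\le2\int_0^1(\phi')^2\le\frac2p\int(\phi')^2\,d\nu.$$

For a multi-index $\mathbf t$, write $\Pi_{\mathbf t}=\bigotimes_i\Pi_{t_i}$ and $|\mathbf t|=\sum_it_i$. Apply the last inequality in each coordinate of a smooth $1$-Lipschitz function $\phi$ on $\mathbb R^b$, and sum:

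$$\sum_{\mathbf t}|\mathbf t|\,\|\Pi_{\mathbf t}\phi\|^2\le\frac2p\,\mathbb E|\nabla\phi(U)|^2\le\frac2p.$$

Let $\mathcal F$ be the sum of the ranges of the $\Pi_{\mathbf t}$ with $|\mathbf t|\le b/100$. The distance bound follows, and extends to all $1$-Lipschitz functions by mollification. Finally,

$$\dim\mathcal F\le\sum_{|\mathbf t|\le b/100}2^{|\mathbf t|}\le200^{b/100}\sum_{\mathbf t}100^{-|\mathbf t|}=200^{b/100}(100/99)^b\le e^{b/15}.\qquad∎$$

**Proof of Theorem 3.** The graph is a perfect matching that joins each training node to a test twin with the same raw features. Mean aggregation leaves these features unchanged. If the training features are distinct, the set $V_1$ of twins satisfies the near-set assumption with $\epsilon_1=0$.

Suppose first that $\min\{D,\ell\}$ is bounded by an absolute constant. Take $\lceil\rho^{-2}\rceil$ distinct training features in a set of diameter at most $\rho$. Then $\rho_j\asymp\rho$ and $\Lambda_j\asymp1$, so Theorem 2 gives all three claims.

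We may therefore assume that $\min\{D,\ell\}$ is large. Set

$$b=\lfloor\min\{D,\ell\}/4\rfloor,\quad u=\tfrac18\min\{D,\ell/\ln\ell\},\quad p=u/b,\quad a=\rho/\sqrt b,\quad n=e^{b/10}\rho^{-2}.$$

Then $\sqrt b\le u\le b$, $\sqrt{bu}\asymp\Lambda(D,\ell)$ and $n\le2\rho^{-3}$. We work in $\mathbb R^b\subseteq\mathbb R^D$.

**The training set.** Obtain $Y$ by rounding each coordinate of $U$ to the nearest multiple of $1/b$, so that $|Y-U|^2\le1/(4b)$. Let $\Omega$ consist of the grid points with at most $3u$ coordinates outside $\{0,1\}$. Counting and a Chernoff bound give

$$|\Omega|\le2^bb^{6u}\le e^\ell,\qquad \Pr(Y\notin\Omega)\le e^{-u}.$$

For each $y\in\Omega$, place $\lfloor n\Pr(Y=y)\rfloor$ training nodes at $ay$. Since $|\Omega|/n\le256e^{-\ell}$,

$$0\le1-N_0/n\le e^{-u}+256e^{-\ell}\le b^{-2}.$$

Let $I$ be a uniform training node. The laws of $Y$ and $Z_I/a$ both dominate the measure with masses $\lfloor n\Pr(Y=y)\rfloor/n$ on $\Omega$. They can therefore be coupled to agree with probability at least $1-b^{-2}$. The cube has squared diameter $b$, so

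$$\mathbb E|Z_I-aU|^2<2a^2/b.\tag{11}$$

Since $|Y-U|\le\sqrt b/32$, Lemma 4(i) shows that a ball of radius $\rho/32$ contains at most $ne^{-b/8}$ training nodes. Now perturb the features slightly within $\mathbb R^b$ to make them distinct. Both before and after this perturbation, (11) holds and

$$\text{every ball of radius }\rho/40\text{ contains at most }e^{-b/40}\rho^{-2}\text{ training nodes.}\tag{12}$$

*Part (a).* By (12), $\rho_j\ge\rho/40$. The features have diameter at most $2\rho$ and $N_0\ge\rho^{-2}$, so $\rho_j\le3\rho$.

*Part (b).* Using the coupling, define

$$\mathcal F'=\big\{\,i\mapsto\mathbb E[\phi(U)\mid I=i]\ :\ \phi\in\mathcal F\,\big\}\subseteq\mathbb R^{V_0}.$$

This space does not depend on $\eta$ and has dimension at most $e^{b/15}$. For each class $k$, the function $x\mapsto\eta_k(ax)$ is $a$-Lipschitz. By Lemma 4(ii) and (11), some $\phi\in\mathcal F$ satisfies

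$$\mathbb E\big(\eta_k(Z_I)-\phi(U)\big)^2\le4a^2/b+400a^2/u\le404a^2/u.$$

By conditional Jensen, the vector $(\eta_k(Z_i))_{i\in V_0}$ has mean squared distance at most $404a^2/u$ from $\mathcal F'$.

Let $\hat\eta_k$ be the orthogonal projection of $(\mathbf 1[y_i=k])_{i\in V_0}$ onto $\mathcal F'$. The label indicators are independent across nodes and have variance at most one. Hence

$$\mathbb E\operatorname*{avg}_{i\in V_0}\big(\hat\eta_k(i)-\eta_k(Z_i)\big)^2\le\frac{404a^2}{u}+\frac{e^{b/15}}{N_0}\le\frac{404\rho^2}{bu}+2e^{-b/30}\rho^2\lesssim\frac{\rho^2}{bu}.$$

At the twin of $i$, predict $\arg\max_k\hat\eta_k(i)$. Its excess error is at most $2|\hat\eta(i)-\eta(Z_i)|$. Cauchy–Schwarz gives $R_K(V_1)\lesssim\sqrt K\rho/\sqrt{bu}$.

*Part (c).* The upper bound follows from (1). For the lower bound, put

$$J=\lceil e^{b/100}\rceil\le K/2,\qquad r=\rho/80,\qquad \tau=r/1000.$$

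Draw $J$ independent partitions of the training features using the ball coloring of (2) in $\mathbb R^b$. In each partition, a given point lies in some $P^\circ$ with probability at least $0.992^b\ge1/J$. We can thus fix the partitions so that at least half of the points lie in some $P^\circ$ at least once.

For the $v$-th partition, let $f^{(v)}=\sum_P\sigma_{v,P}f_P$, with $f_P$ as in (9) and independent uniform signs. Define

$$\eta_{2v-1}=\frac1{2J}+\frac{f^{(v)}}2,\qquad \eta_{2v}=\frac1{2J}-\frac{f^{(v)}}2\qquad(v=1,\dots,J),$$

and give the remaining classes probability zero. Since $J\rho\le3$ and $|f^{(v)}|\le\tau/4$, the displayed probabilities are at least $1/(4J)$. Thus $\eta$ is a label model.

Fix a test node $j$. Pair sign vectors by flipping the signs of all the functions $f_P$ that are nonzero at $Z_j$. There are at most $J$ of them. By (8) and (12), the divergence within a pair is at most

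$$J\cdot4J\cdot e^{-b/40}\rho^{-2}(\tau/4)^2\le1/2.$$

The flip negates every $f^{(v)}(Z_j)$. For each class $k$, the two values of $\Delta_j(k)$ therefore sum to at least $\max_v|f^{(v)}(Z_j)|$. This maximum equals $\tau/4$ for at least half of the test nodes. Lemma 2 gives $R_K(V_1)\ge\tau/32\gtrsim\rho$. ∎

### A.5 Proof of Corollary 2

**Upper bounds.** Since $\rho_j\ge N^{-1/2}$, we have $\Lambda_j\lesssim\Lambda(D,\ln N)$. Inequality (1) gives the upper bound in (i), with $s_j=2\rho_j$, and the upper bound in (ii). Theorem 1 gives the one in (iii).

**Lower bounds in (i) and (ii).** Apply Theorem 3 with $\rho=(2/N)^{1/3}$, so that $N_0\le N$ and $\ell\asymp\ln N$. Singleton subgroups force $s_j\ge R_2(\{j\})\gtrsim\rho$, whereas $R_2(V_1)\lesssim\rho/\Lambda(D,\ln N)$. This proves (i). Comparing parts (b) and (c) of Theorem 3 proves (ii).

**Lower bound in (iii).** Padding parameters are at least one, so assume $\min\{D,\ln N\}$ is large. Use the unperturbed construction of A.4 with $\rho=16/N$. It has at most $e^\ell=N$ distinct features, and the proof of Theorem 3(b) applies to it.

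Suppose these features admit an $(r,\tau)$-padded partition with $r=\rho/80$. By (12), the functions (9) form a hidden family. Lemma 3 and the padding property give $R_2(V_1)\ge\tau/32$. Together with $R_2(V_1)\lesssim\rho/\Lambda(D,\ln N)$, this yields $r/\tau\gtrsim\Lambda(D,\ln N)$. ∎

## Appendix B: Limitations of the Analysis

The lower bound holds on every graph, but for label models chosen adversarially within Assumption 1 of [1]. A particular dataset may be easier. The matching upper bounds use nearest-neighbor voting and linear projection, and we do not show that ordinary GNN training attains them.

The absolute constants are large, so the logarithmic factors describe asymptotic behavior. Finally, the worst-case gap between $\operatorname{avg}_j\rho_j$ and $R_K$ is determined for every fixed $K$, and the cost of classes is determined when $K$ is unrestricted. The sharp dependence on intermediate values of $K$ remains open.
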